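# Identifying the Causal Effects of T Cell Receptors without an Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Would a patient fare better with more T cells carrying a given receptor? The existing causal approach uses the pre-selection repertoire as an instrument. It needs differences between people's V(D)J recombination machinery to be unconfounded and very rich. We show that the chance events of recombination and clonal growth within each person can identify the effect with no instrument. The cells carrying a receptor descend from independently founded clones. We let unobserved confounders act arbitrarily on how often these clones are founded, on their birth and death rates, on sequencing depth, and on the outcome. We prove that the read counts of the clones remove all of this confounding except for one number per patient, the exponential cutoff of the clone size distribution. The effect is identified for every outcome mechanism if and only if this cutoff is determined by the distribution's shape. In particular, it is identified whenever clone sizes are heavy-tailed. Otherwise we obtain bounds whose width is itself identified. All results hold at finite sequencing depth. For power-law clone sizes, we give a closed-form, $\sqrt n$-consistent estimator.

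---

Patients who carry a particular T cell receptor (TCR) in abundance may do well because of that receptor. They may also do well because of the genes, age or past infections that made it abundant. Only in the first case is the receptor a candidate therapy.

Weinstein, Wood and Blei (2024) proposed separating these cases by treating V(D)J recombination, the random process that creates TCRs, as a natural experiment. They work in a limit with infinitely many recombination events per patient. In that limit the randomness of the events averages out. What remains is each patient's recombination *distribution* $q^z$, which they use as an instrument.

But $q^z$ is a trait of the patient, and nothing guarantees that it was randomized. Its possible confounding is the first limitation those authors name. Their theorem also needs $q^z$ to vary enough to reproduce the intervention. The sufficient condition they give is full support over all distributions on sequences, whereas fitted recombination models have far fewer degrees of freedom. A basic question is therefore open. Does the part of V(D)J recombination that really is random identify the effect of a receptor?

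To answer it, we keep the individual recombination events in the model. The same receptor can be produced several times in one person, each time founding a separate *clone*. Synonymous DNA differences and the cell's other rearranged loci distinguish these clones. Two patients can then have the same amount of a receptor for different reasons: one has many moderate clones, and the other has one lucky clone. The division into clones has no effect on the outcome, but it carries information about how much of the dose was luck. We determine exactly when this information is enough.

**Contribution.** We give a necessary and sufficient condition for identifying a TCR's effect from its clones (Theorems 1 and 2). It uses no instrument, no nonproductive sequences, no selection equation and no infinite-depth limit. The outcome mechanism need only be continuous in the dose. Positivity reduces to the requirement that the receptor can arise in each patient. In exchange, we assume that clones are distinguishable and grow as independent birth–death processes, given the patient. We then show that the effect can be estimated uniformly over outcome mechanisms when the law of the repertoires is known (Theorem 3). For power-law clone sizes with unknown, confounded parameters, we give an explicit estimator with confidence intervals (Theorem 4 and Corollary 1).

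**Related Work.** The estimand and the idea of recombination as an experiment are due to Weinstein, Wood and Blei (2024). Their proof collapses a hierarchical causal model by sending the number of subunits to infinity (Weinstein and Blei, 2024). If the instrument is removed, the collapsed graph has only a treatment, an outcome and a hidden common cause, and the effect is not identified. Our information comes from the fluctuations that collapsing discards.

The division into clones acts as a proxy for the confounder. Proxy methods rest on rank or completeness conditions (Kuroki and Pearl, 2014; Miao et al., 2018), which Vollmer et al. (2026) verify for a single proxy with additive noise. Here the confounder is infinite-dimensional and the proxy is generated together with the treatment. Our main technical step is to find the part of the confounder for which this proxy is complete. Wang and Blei (2019) also learn about confounders from the structure of the treatment. D'Amour (2019) showed that recovering each unit's confounder this way can destroy positivity. We need only a joint distribution, and positivity survives.

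Heavy tails have been used for causal identification in other ways. Gabaix and Koijen (2024) build instruments from idiosyncratic shocks to large firms, in linear factor models. Bodik and Thams (2026) select extreme observations where confounding is negligible, and their main results concern linear effects. We identify a nonparametric effect at every dose, with no condition on the tails of the confounder.

On the probabilistic side, Lukacs (1955) showed that proportions are independent of their total only for gamma variables. Pitman (2003, §§4.2, 5.1) gives the analogue for Poisson processes, and records that exponential tilting leaves the points' law given their total unchanged. That invariance is the obstruction in Theorem 2. We prove that it is the only obstruction, for arbitrary mixtures of completely monotone intensities. Our explicit estimator removes patient-level parameters in the spirit of functional differencing (Bonhomme, 2012). Its interpretation follows Angrist et al. (2000), except that we derive the positivity of the weights instead of assuming monotonicity.

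## 1 Learning the Effect of a TCR from Its Clones

We state the model (Section 1.1), characterize identification (Section 1.2), and then turn to estimation (Section 1.3). Proofs are in the appendices.

### 1.1 A Causal Model of Clones and Outcomes

Fix a receptor $a_\star$. Patients are independent and identically distributed, and we omit their index.

- *Confounders $U$.* This unobserved variable contains the patient's genotype, history, recombination distribution and selective pressures. It also contains the distribution $q^-$ of all receptors other than $a_\star$, which we do not model.
- *Clones $\Pi$.* This is the collection of sizes of the clones carrying $a_\star$, in units where the rest of the repertoire has size one. Their total is $T$, so the repertoire is $q^a=(q^-+T\delta_{a_\star})/(1+T)$.
- *Spectrum $\rho=\rho_U$.* The expected number of clones with size in $dw$ is $\rho(w)\,dw$. The spectrum is unobserved and may be any measurable function of $U$.
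- *Outcome $Y\in\mathbb R^d$.* It depends on $q^a$ and $U$, or equivalently on $T$ and $U$. Baseline covariates such as HLA type can be included as coordinates of $Y$, so conditional effects are covered.
- *Sequencing record $\mathbf C=(m,C_1,C_2,\dots)$.* Here $m$ is the number of cells sequenced, and $C_k$ is the number of $a_\star$ clones seen exactly $k$ times.

**Definition 1 (Clonal model).** *The variables are generated as*
$$
U\sim \mathrm p(u),\qquad \Pi\mid U\sim\mathrm{PoissonProcess}(\rho_U(w)\,dw),\qquad T=\sum_{w\in\Pi}w,\qquad Y\mid U,\Pi\sim \mathrm p(y\mid T,U),
$$
*where $t\mapsto\mathrm p(\cdot\mid t,u)$ is weakly continuous on $[0,\infty)$ and $\rho$ satisfies Assumption 1 below. The depth $D\in(0,\infty)$ may depend on $(U,\Pi,Y)$ in any way. Given $(U,\Pi,Y,D)$, we sequence $m\sim\mathrm{Poisson}(D)$ cells, drawn independently from the repertoire. Only $(Y,\mathbf C)$ is observed.*

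The Poisson process is the natural experiment. It says that, given the patient, clones are founded and grow independently of one another.

**Assumption 1 (Birth–death growth).** *Almost surely, $\rho(w)=\int_{[0,\infty)}e^{-wv}\sigma(dv)$ for a nonzero measure $\sigma=\sigma_U$, and $\int_0^\infty\min(1,w)\rho(w)\,dw<\infty$.*

That is, $\rho$ is completely monotone. The motivation is a theorem of Kendall (1948): a clone whose cells divide and die at arbitrary time-varying rates has a geometric size, if it survives. When cells are treated as a continuum, the size is exponential. Averaging over the clone's age and its own random history of stimulation gives a mixture of exponentials. The number of clones may be finite or infinite, and $T$ may be zero with high probability.

Two features of a spectrum will matter. Its **cutoff** and its **shape** are
$$
c=\inf\operatorname{supp}\sigma=-\lim_{w\to\infty}\frac{\log\rho(w)}{w},\qquad\qquad \rho^\circ(w)=e^{cw}\rho(w).
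$$
For example, $\Lambda w^{-1-\alpha}e^{-cw}$ has cutoff $c$ and shape $\Lambda w^{-1-\alpha}$. We call a spectrum *heavy-tailed* if $c=0$.

**Intervention.** Following Weinstein, Wood and Blei (2024), $\mathrm{do}_\epsilon(a_\star)$ replaces $q^a$ by $(1-\epsilon)q^a+\epsilon\delta_{a_\star}$, for a dose $\epsilon\in(0,1)$. In our units it adds $\Delta_\epsilon=\epsilon(1+T)/(1-\epsilon)$ to $T$. The *effect* is the distribution
$$
\mathrm p(\,\cdot\;;\mathrm{do}_\epsilon(a_\star))=\mathbb E\big[\mathrm p(\,\cdot\mid T+\Delta_\epsilon,U)\big],
$$
and the average treatment effect is $\mathrm{ATE}(a_\star,\epsilon)=\mathbb E[Y;\mathrm{do}_\epsilon(a_\star)]-\mathbb E[Y]$.

### 1.2 Identifying Effects without an Instrument

A quantity is *identified* if it takes the same value in every clonal model with the same law of $(Y,\mathbf C)$. Our first result holds in all clonal models.

**Theorem 1 (Confounding reduces to the cutoff).** *For every $\epsilon\in(0,1)$, the sub-probability measure*
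$$
\mu_\epsilon=\mathbb E\big[e^{-c\Delta_\epsilon}\,\mathrm p(\,\cdot\mid T+\Delta_\epsilon,U)\big]
$$
*is identified. Consequently:*

*(a) The effect equals $\mu_\epsilon$ plus a nonnegative measure whose mass $\eta_\epsilon=\mathbb E[1-e^{-c\Delta_\epsilon}]$ is identified.*

*(b) If the spectra are almost surely heavy-tailed, the effect is identified at every dose.*

For an outcome in $[0,1]$, part (a) places the ATE in an identified interval of length $\eta_\epsilon$. The interval is short when the added dose is small compared with $1/c$, the size beyond which clones become exponentially rare. So the conclusion of (b) degrades continuously as cutoffs move away from zero.

Heavy tails are sufficient but not necessary. The exact condition is as follows.

**Theorem 2 (Exact criterion).** *The law $\pi$ of the spectrum across patients is identified. Moreover:*

*(a) If $c$ is $\pi$-almost surely a measurable function of $\rho^\circ$, then the effect is identified at every dose, whatever the outcome mechanism.*

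*(b) Otherwise there are two clonal models with spectrum law $\pi$, a binary outcome, and the same law of $(Y,\Pi,\mathbf C)$. In one the ATE is zero at every dose. In the other it is strictly positive at every dose.*

Because $\pi$ is identified, the criterion is a property of the distribution of the sequencing data. Within the clonal model, it does not have to be assumed in advance.

**Identification formula.** Let $F_\rho$ be the law of $T$ given $\rho$. It has a strictly positive density $f_\rho$ on $(0,\infty)$, so every dose can occur by chance in every patient (Appendix A.1). It may also have an atom at zero, which we handle by averaging over doses. For a probability density $\varphi$ on $(0,1)$, define
$$
\omega_\varphi(t,\rho)=\frac1{f_\rho(t)}\int_{[0,t)}\varphi\Big(\frac{t-b}{1+t}\Big)\frac{1+b}{(1+t)^2}\,F_\rho(db),\qquad \omega_\varphi(0,\rho)=0. \tag{1}
$$
Then, for bounded $h$,
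$$
\int_0^1\varphi(\epsilon)\,\mathbb E[h(Y);\mathrm{do}_\epsilon(a_\star)]\,d\epsilon=\mathbb E\big[\omega_\varphi(T,\rho)\,h(Y)\big]. \tag{2}
$$
This is inverse probability weighting, except that neither $T$ nor $\rho$ is observed. A patient may have only a handful of clones, so their spectrum cannot be estimated. The next result recovers the joint law anyway, and it is the core of the paper.

**Proposition 1 (Clones reveal the shape).** *The law of $(Y,\Pi)$ determines the law of $(Y,T,\rho^\circ)$ restricted to $\{T>0\}$.*

The proof considers the ways in which a fixed amount of receptor can be split among $k$ clones. Changing the split leaves the outcome mechanism unchanged. Under Assumption 1, the density of the split is the Laplace transform of the $(k-1)$th moment measure of a randomly translated copy of $\sigma$. A convexity argument shows that these moments grow at most like $(2k)!$ times an exponential, which is just slow enough for them to determine a distribution. Only the translation is lost, and the translation is the cutoff.

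### 1.3 Estimating Effects from Read Counts

**General spectra.** The weight in (2) can be imitated by a function of the sequencing record.

**Theorem 3 (Observable weights).** *Fix a law of $(U,\Pi,D)$ that satisfies the criterion of Theorem 2(a), and suppose $D$ is independent of $Y$ given $(U,\Pi)$. For every dose density $\varphi$ and every $\eta>0$ there is a bounded function $B$ such that, for all outcome mechanisms with $Y\in[0,1]$ and all $n$,*
$$
\mathbb E\left|\frac1n\sum_{i=1}^nB(\mathbf C_i)Y_i-\int_0^1\varphi(\epsilon)\,\mathbb E[Y;\mathrm{do}_\epsilon(a_\star)]\,d\epsilon\right|\le\eta+\frac{\|B\|_\infty}{\sqrt n}.
$$

Letting $\eta$ decrease slowly with $n$ gives an estimator that is consistent uniformly over outcome mechanisms. The function $B$ depends on the law of the repertoires, and the proof does not construct it.

**Power-law spectra.** Under a power law we can be explicit, without knowing or estimating any patient's parameters.

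**Assumption 2 (Power law).** *We have $\rho(w)=\Lambda w^{-1-\alpha}$ and $D=\kappa(1+T)$, where $\Lambda>0$, $\alpha\in(0,1)$ and $\kappa>0$ are arbitrary functions of $U$.*

The condition on $D$ says that cells are sampled at a patient-specific rate $\kappa$. From the numbers of clones seen once, twice and three times, form
$$
Z=3C_1C_3-C_1C_2-2C_2(C_2-1). \tag{3}
$$
Sequence one further cell, and let $X$ indicate whether it carries $a_\star$. Write $\bar y(q,u)$ for the mean outcome of a patient with $U=u$ when the frequency of $a_\star$ is set to $q$.

**Theorem 4 (A closed-form estimator).** *Suppose Assumption 2 holds, $Y$ is a bounded scalar, $\mathbb E[Z^2]<\infty$, and $\bar y$ is Lipschitz in $q$, uniformly in $u$. Then $\mathbb E[Z\mid U]=0$, $\mathbb E[ZX]>0$, and*
$$
\beta:=\frac{\mathbb E[ZY]}{\mathbb E[ZX]}=\frac{\mathbb E\big[\Omega\;\partial_q\bar y\big(\tilde T/(1+\tilde T),U\big)\big]}{\mathbb E[\Omega]},\qquad \Omega=\frac{\lambda_1\lambda_2}{\kappa(1+\tilde T)^2}>0 .
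$$
*Here $\lambda_k=\mathbb E[C_k\mid U]$ and $\tilde T=T+G$, where, given $U$, the variable $G$ is independent of $T$ and gamma distributed with shape $4-2\alpha$ and rate $\kappa$. The estimator $\hat\beta=\sum_iZ_iY_i/\sum_iZ_iX_i$ satisfies*
$$
\sqrt n(\hat\beta-\beta)\Rightarrow\mathrm{Normal}\big(0,\ \mathbb E[Z^2(Y-\beta X)^2]/\mathbb E[ZX]^2\big).
$$

So $\beta$ is a positively weighted average of the slopes of patients' dose-response curves, which may be nonlinear and heterogeneous. The depth does not need to grow with $n$.

The estimator of Weinstein, Wood and Blei (2024) models the outcome as linear in the repertoire, plus a confounding term. Under an outcome model of that form we recover their ATE for all receptors at once.

**Corollary 1 (All effects at the parametric rate).** *Suppose there are finitely many receptor types, and at least two. Given a confounder $U_0$, let their clones be independent Poisson processes with power-law spectra, sampled at a common rate. All amplitudes, exponents and the rate may depend on $U_0$. Suppose $Y$ is bounded and is generated from $(q^a,U_0)$ with mean $\sum_a\tau(a)q^a(a)+g(U_0)$. Let $Z_a$ be the statistic (3) for type $a$, assume $\mathbb E[Z_a^2]<\infty$, and let $A_0$ be the type of one further cell. Then the linear equations*
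$$
\mathbb E\big[Z_a\,(Y-\tau(A_0))\big]=0\quad\text{for all }a
$$
*determine $\tau$ up to an additive constant. Their sample version gives $\sqrt n$-consistent, jointly asymptotically normal estimates of $\mathrm{ATE}(a,\epsilon)=\epsilon(\tau(a)-\mathbb E[\tau(A_0)])$.*

No rank condition is assumed. The required rank follows from the model.

## 2 Application: Selection with Drift

We now return to the selection model of Weinstein, Wood and Blei (2024), and restore the randomness that it averages out. Suppose clones carrying $a_\star$ are founded at rate $\lambda$, the product of thymic output and $q^z(a_\star)$. Without selection, their sizes follow an unknown neutral spectrum $\nu$ that satisfies Assumption 1. Selection multiplies each size by the fitness $r$. Then
$$
\rho(w)=\frac\lambda r\,\nu\Big(\frac wr\Big). \tag{4}
$$
When $\nu$ has a finite first moment, the expected abundance is proportional to $r\,q^z(a_\star)$, as in their selection equation. Now, however, both $\lambda$ and $r$ may be confounded.

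Call $\ell$ *log-periodic* if $\ell(bw)=\ell(w)$ for all $w$ and some $b>1$. Constants are included.

**Corollary 2 (Confounded recombination and selection).** *In model (4), the effect is identified for every law of $(\lambda,r)$ and every outcome mechanism if and only if $\nu$ is not of the form*
$$
\nu(w)=e^{-c_0w}\,w^{-1-\alpha}\,\ell(w),\qquad c_0>0,\quad \alpha\in\mathbb R,\quad \ell\text{ log-periodic}. \tag{5}
$$
*If $\lambda$ is the same for all patients, the statement holds with (5) restricted to $\alpha=0$.*

Up to log-periodic factors, the last exception is Fisher's log-series $e^{-c_0w}/w$. This is the steady state of a repertoire with constant birth, death and founding rates. So the simplest neutral model of T cell dynamics is one in which the experiment fails. That model is known to fit repertoire data poorly. Observed clone sizes are far more dispersed, which has been explained by fluctuating fitness (Desponds et al., 2016) and by expansion early in life (Gaimann et al., 2020). If each clone's size includes an independent random growth factor with unbounded support, then $\nu$ has cutoff zero and the effect is identified.

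## 3 Discussion

We have shown that the randomness of clone formation can identify the effect of a receptor even when recombination, selection and sequencing depth are all confounded. The only obstruction is variation in the cutoff that leaves no trace in the shape.

**Assumptions and limitations.** Clones must be independent given the patient. This fails if clones sharing a receptor compete strongly with each other for antigen. Clones must also be distinguishable, and must affect the outcome only through their total. With bulk $\beta$-chain data both conditions are approximate, since separate clones can share a DNA sequence and can differ in their $\alpha$ chains. Clone sizes are treated as continuous. Rare receptors will supply little information unless they are pooled into classes with a common function. Assumption 2 is a working model, although $\mathbb E[Z\mid U]=0$ needs only its sampling condition and the relation $3\lambda_1\lambda_3=\lambda_1\lambda_2+2\lambda_2^2$. Our results are theoretical, and we have not evaluated the estimators on data.

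Two further limitations are unavoidable.

**Proposition 2 (Limits).** *(a) Theorem 1(b) is false if Assumption 1 is dropped and spectra are only required to be positive, integrable and polynomially decaying. (b) No estimator of the ATE is uniformly consistent over all heavy-tailed clonal models.*

Uniform guarantees therefore need some knowledge of the spectra, as in Theorem 3, or a restriction on their form.

**Future work.** The statistic (3) comes from a polynomial relation among expected counts that exponential tilting breaks. Other families of spectra with such relations should yield other explicit estimators. It remains open to find minimax rates for broader families, and the sharp identified set when the criterion fails. B cells pose a further problem, since hypermutation spreads one clone across many receptors.

## A Details on Identification

### A.1 Standard facts and positivity

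All spaces are standard Borel. We identify a spectrum with its measure $\sigma$, under the vague topology. We use without comment that an injective Borel map has a Borel inverse on its image. We also use four standard facts.

**(F1) Mecke's formula** (Last and Penrose, 2017, Ch. 4). For a fixed spectrum $\rho$ and measurable $g\ge0$,
$$
\mathbb E\sum_{w_1,\dots,w_k\in\Pi}^{\ne}g(w_1,\dots,w_k,T)=\iint g\Big(w_1,\dots,w_k,\,b+\sum_jw_j\Big)\prod_j\rho(w_j)\,dw_j\;F_\rho(db),
$$
where the sum is over ordered tuples of distinct points.

**(F2) Tilting** (Pitman, 2003, §4.2). If $\rho(w)$ and $e^{-\theta w}\rho(w)$ are both spectra, the law of $\Pi$ under the second has density $e^{-\theta T}/\mathbb E_\rho[e^{-\theta T}]$ with respect to its law under the first.

**(F3) Laplace uniqueness.** A nonnegative measure on $\mathbb R^n$ is determined by its Laplace transform on any nonempty open set where the transform is finite. The law of a locally finite random measure $M$ is determined by the values $\mathbb E[e^{-M(g)}]$ for continuous, compactly supported $g\ge0$.

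**(F4) Carleman's criterion** (Schmüdgen, 2017, Ch. 4). A finite measure on $[0,\infty)$ whose moments $s_n$ satisfy $\sum_ns_n^{-1/(2n)}=\infty$ is the only measure on $[0,\infty)$ with those moments.

Applying (F1) with $k=1$ to $\sum_{w\in\Pi}w\,g(T)=Tg(T)$ shows that on $(0,\infty)$ the law $F_\rho$ has density
$$
f_\rho(t)=\frac1t\int_{[0,t)}(t-b)\rho(t-b)\,F_\rho(db). \tag{6}
$$
This is strictly positive, because $\rho>0$ and $F_\rho([0,t))>0$. To see the latter, choose $\delta$ with $\int_0^\delta w\rho(w)dw<t/2$. With positive probability no clone exceeds $\delta$. Independently, by Markov's inequality, the smaller clones total less than $t$ with probability at least $1/2$. On the null set where (6) is infinite, we set all weights to zero.

Appendices A.2–A.4 do not use continuity of the outcome mechanism.

### A.2 Removing the sequencing noise

**Lemma 1.** *The law of $(Y,\mathbf C)$ determines the law of $(Y,\Pi)$.*

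*Proof.* Let $P_k=\sum_{w\in\Pi}(w/(1+T))^k\in[0,1]$ be the power sums of the clone frequencies. Fix a monomial $P=P_{k_1}\cdots P_{k_l}$ and put $k=k_1+\dots+k_l$. We use the usual reading of $P$ as a coincidence probability (Pitman, 2003, §2).

Order the sequenced cells uniformly at random. Let $I$ indicate that $m\ge k$ and that each of the first $l$ consecutive blocks, of lengths $k_1,\dots,k_l$, lies within a single $a_\star$ clone. The law of $(Y,m,I)$ is determined by that of $(Y,\mathbf C)$. For $j\ge k$,
$$
\mathbb P(I=1,m=j\mid U,\Pi,Y,D)=P\,e^{-D}D^j/j!.
$$
So for bounded $h\ge0$ and $0<\theta<1$,
$$
\sum_{j\ge k}\frac{j!\,(1-\theta)^{j-k}}{(j-k)!}\,\mathbb E[h(Y)I\,;\,m=j]=\mathbb E\big[h(Y)P\,D^ke^{-\theta D}\big]<\infty .
$$
By (F3), these values determine the measure $\mathbb E[h(Y)PD^k;D\in\cdot\,]$. Since $D>0$, they determine $\mathbb E[h(Y)P]$.

The $P_k$ are bounded, so these mixed moments determine the law of $(Y,P_1,P_2,\dots)$. The power sums determine the multiset of frequencies. Dividing each frequency by $1-P_1=1/(1+T)$ gives $\Pi$. ∎

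### A.3 A moment lemma

Let $S_k=\{x\in(0,1)^k:\sum_jx_j=1\}$, with the measure $dx=dx_1\cdots dx_{k-1}$.

**Lemma 2.** *Let $R(x)=\int_{[0,\infty)}e^{-xv}\sigma(dv)$ be a random function that is finite and positive for $x>0$. Let it be defined on a measure space of total mass at most one, and write $\mathbb E$ for the integral. Put*
$$
H_k(x)=\mathbb E\left[\frac{R(x_1)\cdots R(x_k)}{R(1)}\right],\qquad x\in S_k .
$$
*Suppose that for some $K<\infty$,*
$$
\int_{S_k}H_k(x)\,x_1\cdots x_k\,dx\le K^k\qquad\text{for all }k\ge2. \tag{7}
$$
*Then the total mass and the functions $H_k$, given up to null sets, determine the law of the shape $R^\circ$.*

*Proof.* **Step 1: a random translation.** Given $\sigma$, draw $V$ from the probability measure $e^{-v}\sigma(dv)/R(1)$. Let $M(E)=\sigma(E+V)$, a locally finite random measure on $\mathbb R$. Then $\int e^{-xv}M(dv)=e^{xV}R(x)$.

Take $k=n+1$ and $x\in S_k$. Since $1-\sum_{j\le n}x_j=x_k$, we have $\mathbb E[e^{V\sum_{j\le n}x_j}\mid\sigma]=R(x_k)/R(1)$. By Tonelli's theorem,
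$$
H_{n+1}(x)=\int_{\mathbb R^n}e^{-\sum_{j\le n}x_jv_j}\;\mathbb E[M^{\otimes n}](dv). \tag{8}
$$

**Step 2: the moments of $M$ are determined.** By (8), $H_k:S_k\to[0,\infty]$ is convex. By (7), it is finite almost everywhere. A convex subset of $S_k$ of full measure is all of $S_k$. So $H_k$ is finite and continuous, and its almost-everywhere values determine it. By (8) and (F3), it determines $\mathbb E[M^{\otimes n}]$.

**Step 3: the moments grow slowly enough.** The function $(2k-1)!\,x_1\cdots x_k$ is the $\mathrm{Dirichlet}(2,\dots,2)$ density on $S_k$, with mean $(1/k,\dots,1/k)$. Jensen's inequality and (7) give
$$
H_k(1/k,\dots,1/k)\le(2k-1)!\,K^k .
$$
At this point of $S_k$, the integrand in (8) is at least $e^{-L}$ on $[-L,L]^n$. Hence
$$
\mathbb E\big[M([-L,L])^n\big]\le e^L\,(2n+1)!\,K^{n+1}. \tag{9}
$$

**Step 4: conclusion.** Let $g\ge0$ be continuous with compact support. The moments $s_n$ of the nonnegative variable $M(g)$ are determined by Step 2. By (9), $s_n^{1/(2n)}=O(n)$, so (F4) shows that they determine the law of $M(g)$. By (F3), the law of $M$ is determined. Finally, $R^\circ$ is the Laplace transform of the translate of $M$ whose support begins at zero. It is therefore a measurable function of $M$. ∎

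### A.4 Proof of Proposition 1

On $\{T>0\}$, let $W$ be a size-biased clone: given all other variables, it equals $w\in\Pi$ with probability $w/T$. Put $R(x)=W\rho(Wx)$. This function is completely monotone, with cutoff $Wc$ and shape $R^\circ(x)=W\rho^\circ(Wx)$.

Fix $\delta\in(0,1)$ and a Borel set $E\subset\{(y,t,w):0<\delta t\le w\le t\}$. Let $I$ indicate that $T>0$ and $(Y,T,W)\in E$. For $k\ge2$, define a measure on $S_k$ by
$$
\Gamma_k(\cdot)=\mathbb E\sum_{w_1,\dots,w_k\in\Pi}^{\ne}\frac wT\;\mathbf 1\{(Y,T,w)\in E\}\;\mathbf 1\Big\{\Big(\frac{w_1}w,\dots,\frac{w_k}w\Big)\in\cdot\Big\},\qquad w=\sum_jw_j .
$$
The law of $(Y,\Pi)$ determines $\mathbb E[I]$ and every $\Gamma_k$.

**The density of $\Gamma_k$.** Let $e(t,w,u)=\mathrm p(\{y:(y,t,w)\in E\}\mid t,u)$. The outcome depends on $\Pi$ only through $T$, so we may replace the first indicator by $e(T,w,U)$. Apply (F1) conditionally on $U$, and substitute $w_j=wx_j$, which has Jacobian $w^{k-1}$. This shows that $\Gamma_k$ has density
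$$
H_k(x)=\mathbb E\iint\frac w{w+b}\,e(w+b,w,U)\;w^{k-1}\prod_{j=1}^k\rho(wx_j)\;dw\,F_\rho(db).
$$
A similar splitting integral, for one fixed spectrum, appears in Pitman (2003, Theorem 4).

On the other hand, (F1) with $k=1$ gives, for $g\ge0$,
$$
\mathbb E[I\,g(W,U)]=\mathbb E\iint\frac w{w+b}\,e(w+b,w,U)\,g(w,U)\,\rho(w)\,dw\,F_\rho(db).
$$
Taking $g(w,U)=w^{k-1}\prod_j\rho(wx_j)/\rho(w)$, we obtain
$$
H_k(x)=\mathbb E\left[I\,\frac{R(x_1)\cdots R(x_k)}{R(1)}\right].
$$

**The growth condition.** Every term in $\Gamma_k$ has $\delta T\le w\le T$. Therefore
$$
\int x_1\cdots x_k\,\Gamma_k(dx)\le\delta^{-k}\,\mathbb E\sum^{\ne}_{w_1,\dots,w_k\in\Pi}\prod_{j}\frac{w_j}T\le\delta^{-k}.
$$

**Conclusion.** Lemma 2 applies to the probability measure restricted to $\{I=1\}$. So the measure $\mathbb P((Y,T,W)\in E,\ R^\circ\in\cdot\,)$ is determined. Varying $E$ and letting $\delta\downarrow0$ determines the law of $(Y,T,W,R^\circ)$ on $\{T>0\}$. The proposition follows, since $\rho^\circ(w)=R^\circ(w/W)/W$. ∎

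### A.5 Proof of Theorem 1

Let $h$ be bounded and measurable, and put $\bar h(t,u)=\int h(y)\,\mathrm p(dy\mid t,u)$. If $T=b$, the total after intervention is $t=(b+\epsilon)/(1-\epsilon)$. As $\epsilon$ ranges over $(0,1)$, $t$ ranges over $(b,\infty)$, with
$$
\epsilon=\frac{t-b}{1+t},\qquad\frac{d\epsilon}{dt}=\frac{1+b}{(1+t)^2}.
$$
By this substitution and Fubini's theorem, the left side of (2) equals $\mathbb E\int_0^\infty\bar h(t,U)\,\omega_\varphi(t,\rho)f_\rho(t)\,dt$. This proves (2).

Define $\omega^\circ_\varphi$ by inserting the factor $e^{-c(t-b)}$ into the integral in (1). The same calculation gives
$$
\int_0^1\varphi(\epsilon)\,\mu_\epsilon(h)\,d\epsilon=\mathbb E[\omega^\circ_\varphi(T,\rho)\,h(Y)]. \tag{10}
$$

We claim that $\omega^\circ_\varphi$ depends on $\rho$ only through its shape. It involves $\rho$ only through the ratio of the measure $e^{cb}F_\rho(db)$ to the number $e^{ct}f_\rho(t)$. Replace $\rho$ by another spectrum with the same shape. By (F2) and (6), both are multiplied by the same constant, so the ratio is unchanged. In particular we may use $e^{-w}\rho^\circ(w)$. This is a spectrum, because $\rho^\circ$ is nonincreasing and $\rho^\circ\le e^c\rho$ on $(0,1]$.

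Thus $\omega^\circ_\varphi(T,\rho)$ is a fixed measurable function of $(T,\rho^\circ)$ that vanishes when $T=0$. By Lemma 1 and Proposition 1, (10) is identified for every $\varphi$.

For bounded continuous $h$, the map $\epsilon\mapsto\mu_\epsilon(h)$ is continuous, by dominated convergence. Letting $\varphi$ concentrate at a point identifies $\mu_\epsilon(h)$, and hence $\mu_\epsilon$.

The effect minus $\mu_\epsilon$ is the nonnegative measure $\mathbb E[(1-e^{-c\Delta_\epsilon})\,\mathrm p(\cdot\mid T+\Delta_\epsilon,U)]$. Its mass is $\eta_\epsilon=1-\mu_\epsilon(\mathbb R^d)$, which proves (a). If $c=0$ almost surely, then $\eta_\epsilon=0$ in this model and so in every observationally equivalent one. This proves (b). ∎

### A.6 Proof of Theorem 2

**The law of the spectrum.** Let $g\ge0$ be continuous with compact support in $(0,\infty)$. For all small $\theta>0$,
$$
\mathbb E\prod_{w\in\Pi}(1-\theta g(w))=\mathbb E\exp\Big(-\theta\int g\rho\Big).
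$$
By Lemma 1 and (F3), the law of each $\int g\rho$ is identified, and therefore so is $\pi$.

**Part (a).** Suppose $c=\gamma(\rho^\circ)$ holds $\pi$-almost surely. Every observationally equivalent model has the same $\pi$, so it satisfies the same relation. In all these models $\rho$ is the same function of $\rho^\circ$. By Lemma 1 and Proposition 1, they share the law of $(Y,T,\rho)$ on $\{T>0\}$, and hence the right side of (2). Continuity in $\epsilon$ finishes the proof as in Appendix A.5.

**Part (b).** Take $U=\rho$ and $D=1$. Let $\pi_s$ be the conditional law of $c$ given $\rho^\circ=s$. By hypothesis, $\pi_s$ is not a point mass for a set of shapes of positive probability.

By (F2), the law of $\Pi$ under $e^{-cw}s(w)$ has density $K(s,c)e^{-(c-1)T}$ with respect to its law under the reference spectrum $e^{-w}s(w)$, for a constant $K(s,c)\in(0,\infty)$. By Bayes' rule, the law of $c$ given $\Pi$ and $\rho^\circ=s$ is $\pi_{s,T}$, where
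$$
\pi_{s,t}(dc)\propto e^{-ct}K(s,c)\,\pi_s(dc).
$$
The normalizer is finite for almost every $t$ under the reference law of $T$, and it is nonincreasing in $t$. By Appendix A.1 it is therefore finite for all $t>0$. It is also finite at $t=0$ if $T$ has an atom there.

Put $g(t,s)=\int(1+c)^{-1}\pi_{s,t}(dc)$ for $t>0$. Then
$$
\partial_tg(t,s)=-\mathrm{Cov}_{\pi_{s,t}}\big(c,(1+c)^{-1}\big)\ge0,
$$
with strict inequality unless $\pi_s$ is a point mass. Extend $g$ to $t=0$ by continuity. When $T$ has an atom at zero, this extension agrees with the posterior mean, by monotone convergence.

Now consider the two outcome mechanisms
$$
Y\sim\mathrm{Bernoulli}\big(1/(1+c)\big)\qquad\text{and}\qquad Y\sim\mathrm{Bernoulli}\big(g(T,\rho^\circ)\big).
$$
Both have $\mathbb P(Y=1\mid\Pi,\rho^\circ)=g(T,\rho^\circ)$, so they give the same law of $(Y,\Pi,\mathbf C)$. The first has ATE zero. The second has ATE $\mathbb E[g(T+\Delta_\epsilon,\rho^\circ)-g(T,\rho^\circ)]>0$. ∎

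### A.7 Proof of Corollary 2

Let $c_0$ be the cutoff of $\nu$. The spectrum (4) has cutoff $c_0/r$ and shape $(\lambda/r)\nu^\circ(w/r)$. If $c_0=0$, or if the shape is an injective function of $(\lambda,r)$, then Theorem 2(a) applies.

Otherwise $c_0>0$, and two distinct pairs $(\lambda,r)$ and $(\lambda',r')$ give the same shape. Necessarily $r\ne r'$, say $b=r'/r>1$. Define $\alpha$ by $b^{-\alpha}=\lambda'/\lambda$. Equality of the shapes says that $\nu^\circ(bw)=b^{-1-\alpha}\nu^\circ(w)$. So $\ell(w)=w^{1+\alpha}\nu^\circ(w)$ is log-periodic and (5) holds, with $\alpha=0$ if $\lambda=\lambda'$.

Conversely, suppose (5) holds with period $b$. The pairs $(\lambda,1)$ and $(\lambda b^{-\alpha},b)$ give equal shapes and different cutoffs. Theorem 2(b) applies to the uniform law on these two pairs. ∎

## B Details on Estimation

### B.1 Proof of Theorem 3

Work in the space $L^1$ of integrable functions of $(T,U)$. By (2) with $h=1$, it contains $\omega=\omega_\varphi(T,\rho)$. We claim that $\omega$ lies in the closure of the subspace
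$$
\mathcal V=\{\mathbb E[B(\mathbf C)\mid T,U]:B\text{ bounded}\}.
$$
By the Hahn–Banach theorem, it suffices to show that $\mathbb E[g\omega]=0$ for every bounded $g(T,U)$ that annihilates $\mathcal V$.

Scale $g$ so that $|g|\le1/2$. Annihilating $\mathcal V$ means that $\mathbb E[g\mid\mathbf C]=0$. So the mechanisms $Y\sim\mathrm{Bernoulli}(1/2)$ and $Y\sim\mathrm{Bernoulli}(1/2+g(T,U))$ give the same law of $(Y,\mathbf C)$. The proof of Theorem 2(a) shows, before it uses continuity, that they give the same value of $\mathbb E[\omega Y]$. Hence $\mathbb E[g\omega]=0$, as claimed.

Choose $B$ with $\mathbb E\big|\mathbb E[B(\mathbf C)\mid T,U]-\omega\big|\le\eta$. Under every outcome mechanism, $Y$ is independent of $\mathbf C$ given $(T,U)$. So $|\mathbb E[B(\mathbf C)Y]-\mathbb E[\omega Y]|\le\eta$. By (2), this bounds the bias. The standard deviation of the sample mean is at most $\|B\|_\infty/\sqrt n$. ∎

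### B.2 Proof of Theorem 4

We first condition on $U$. A clone of size $w$ yields $\mathrm{Poisson}(\kappa w)$ reads, independently of the other clones. So the $C_k$ are independent Poisson variables, with means
$$
\lambda_k=\int_0^\infty e^{-\kappa w}\frac{(\kappa w)^k}{k!}\Lambda w^{-1-\alpha}dw=\Lambda\kappa^\alpha\frac{\Gamma(k-\alpha)}{k!}.
$$
Thus $2\lambda_2=(1-\alpha)\lambda_1$ and $3\lambda_3=(2-\alpha)\lambda_2$. These give
$$
3\lambda_1\lambda_3-2\lambda_2^2=\lambda_1\lambda_2, \tag{11}
$$
which is the statement $\mathbb E[Z\mid U]=0$.

For $\theta>0$, let $L(\theta)=\mathbb E[e^{-\theta T}\mid U]$ and $\zeta=\kappa/(\kappa+\theta)$. By (F2), weighting by $e^{-\theta T}/L(\theta)$ replaces $\rho$ by $e^{-\theta w}\rho$. The $C_k$ remain independent and Poisson, now with means $\lambda_k\zeta^{k-\alpha}$. Using (11),
$$
\mathbb E[Ze^{-\theta T}\mid U]=L(\theta)\,\lambda_1\lambda_2\big(\zeta^{4-2\alpha}-\zeta^{3-2\alpha}\big)=-\theta\,\frac{\lambda_1\lambda_2}\kappa\,\zeta^{4-2\alpha}L(\theta).
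$$

Let $\psi(t)=\mathbb E[Z\,\mathbf 1\{T>t\}\mid U]$, a bounded function of $t$. Its Laplace transform is
$$
\frac{\mathbb E[Z(1-e^{-\theta T})\mid U]}\theta=\frac{\lambda_1\lambda_2}\kappa\,\zeta^{4-2\alpha}L(\theta).
$$
The product $\zeta^{4-2\alpha}L(\theta)$ is the Laplace transform of $\tilde T=T+G$. So $\psi$ is almost everywhere $\lambda_1\lambda_2/\kappa$ times the density of $\tilde T$.

Now let $g$ be absolutely continuous with $\int|g'|<\infty$. Writing $g(T)=g(0)+\int_0^Tg'$ and using Fubini's theorem, we obtain
$$
\mathbb E[Zg(T)\mid U]=\frac{\lambda_1\lambda_2}\kappa\,\mathbb E[g'(\tilde T)\mid U]. \tag{12}
$$

Given $(T,U)$, both $X$ and $Y$ are independent of $Z$. Taking $g(t)=t/(1+t)$ in (12) gives $\mathbb E[ZX\mid U]=\mathbb E[\Omega\mid U]$. Hence $0<\mathbb E[\Omega]=\mathbb E[ZX]\le\mathbb E|Z|<\infty$. Taking $g(t)=\bar y(t/(1+t),U)$ and averaging over $U$ gives the formula for $\mathbb E[ZY]$.

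Finally, $\hat\beta-\beta=\sum_iZ_i(Y_i-\beta X_i)/\sum_iZ_iX_i$. The limit follows from the central limit theorem and Slutsky's lemma. ∎

### B.3 Proof of Corollary 1

Let $J_{aa'}=\mathbb E[Z_a\mathbf 1\{A_0=a'\}]$. Fix a type $a$, and let $U$ consist of $U_0$ and the clone sizes of all other types. After rescaling sizes so that the other types total one, Assumption 2 holds for $a$. Hence $\mathbb E[Z_a\mid U]=0$. It follows that the rows of $J$ sum to zero, and that $\mathbb E[Z_aY]=(J\tau)_a$.

For $a'\ne a$, we have $q^a(a')=q^-(a')/(1+T)$. Here $q^-(a')>0$ almost surely, because a power-law spectrum has infinite mass. By (12),
$$
J_{aa'}=-\mathbb E[\Omega\,q^-(a')]<0 .
$$

Choose a reference type and normalize its value of $\tau$ to zero. Deleting its row and column from $J$ leaves a strictly diagonally dominant matrix, which is invertible. So the remaining equations determine $\tau$.

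The solution, and hence each ATE, is a smooth function of the means of the square-integrable variables $Z_aY$, $Z_a\mathbf 1\{A_0=a'\}$ and $\mathbf 1\{A_0=a'\}$. The central limit theorem and the delta method finish the proof. ∎

## C Details on Limitations

*Proof of Proposition 2.* Take $D=1$ throughout.

**Part (a).** Let $U$ be uniform on $\{0,1\}$, with
$$
\rho_0(w)=(1+w)^{-2},\qquad\rho_1(w)=e^{-\min(w,1)}\rho_0(w).
$$
On $\{T\le1\}$, the likelihood ratio of the two Poisson processes is a constant times $e^{-T}$. On that event, therefore, $\mathbb P(U=1\mid\Pi)=g(T)$ for a continuous, strictly decreasing $g:[0,\infty)\to(0,1)$.

Compare the mechanism $Y=U$ with the mechanism
$$
Y\sim\mathrm{Bernoulli}\big(U+(1-T)_+(g(T)-U)\big).
$$
They give the same $\mathbb P(Y=1\mid\Pi)$, and so the same observed law. The first has ATE zero. Writing $T'=T+\Delta_\epsilon$, the second has ATE $\mathbb E[(1-T')_+(g(T')-g(T))]$. This is strictly negative for $\epsilon<1/2$, since $\mathbb P(T=0)>0$.

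**Part (b).** Fix $\epsilon$. Let $U$ be uniform on $\{1,2\}$, with $\rho_U(w)=e^{-Uw}$. Theorem 2(b) gives two outcome mechanisms with the same observed law, whose ATEs differ by some $\delta>0$.

Keep these mechanisms as functions of $(T,U)$, and add $\theta(1+w)^{-2}$ to both spectra, for small $\theta>0$. The resulting models are heavy-tailed clonal models. The added term produces a clone with probability at most $\theta$. So their ATEs differ by at least $\delta-4\theta$, while the laws of $n$ observations are within $2n\theta$ in total variation.

Any estimator therefore errs by at least $(\delta-4\theta)/2$, with probability at least $1/2-n\theta$, in one of the two models. For each $n$, we may take $\theta$ arbitrarily small. ∎
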